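\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title[Optimal maturities of inflation-linked bonds]
{Optimal maturities of inflation-linked bonds in a consumption and life
insurance problem with jumps. A quadrature approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

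\begin{document}

\begin{abstract}
A wage earner with power utility consumes, buys life insurance and invests in
inflation-linked zero coupon bonds, holding at most $n$ maturities at a time.
We ask which maturities she should choose and what the restriction costs. Real
forward rates are driven by one L\'evy process with bounded jumps. The
coefficients are deterministic, the volatility is time-homogeneous, the risk
premium is of Esscher type, and the traded durations cover an explicit
interval. We determine the welfare loss up to constant factors for all $n$, and
find its exact asymptotics when the L\'evy measure satisfies Szeg\H{o}'s
condition. With $d$ sources of risk, the loss vanishes if and only if
$2n-1\geq d$. With infinitely many jump sizes, any strategy close enough to
optimal holds exactly $n$ long positions, whose durations approach an arcsine
law, outside a set of times and states whose measure tends to zero as
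$n\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

A household that finances consumption and life insurance over several decades
is exposed to changes in real interest rates, and inflation-linked bonds are its
natural protection. The underlying decision problem goes back to Richard
\cite{Richard}; see also Pliska and Ye \cite{PY}. Guambe and Kufakunesu
\cite{GK} study it when the real forward curve can jump. Their wage earner has
two indexed instruments: a money account and the zero coupon bond that matures
on her retirement date. If the curve is driven by one Brownian motion, this
choice is harmless, since any two maturities span the same risk. Once the curve
jumps, different maturities are no longer substitutes.

In this paper we let the wage earner choose the maturities. She may hold any $n$
of them, long or short, and revise them continuously. Which should she take, and
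how much does she lose by not holding the whole curve? We work with power
utility in a one-factor L\'evy model with bounded jumps, deterministic
coefficients, time-homogeneous volatility and an Esscher risk premium. We also
assume that the durations in an explicit interval $J_t$ are traded. There are
three results.

First, the welfare loss is within constant factors of an explicit expression,
for all $n$ and every L\'evy measure with bounded support (Theorem
\ref{thm:order}). In particular, with $d$ sources of risk she needs exactly
$\lfloor d/2\rfloor+1$ maturities, although spanning these risks takes $d+1$.
Second, suppose that there are infinitely many jump sizes and that $n$ is large.
At most times and in most states, a strategy close enough to optimal then has no
short position and no money account, and its $n$ durations are spread over $J_t$
according to the arcsine law (Theorem \ref{thm:arcsine}). This law does not
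depend on mortality, the price of insurance, the current yield curve or the jump
distribution. Third, under Szeg\H{o}'s condition we find the asymptotic loss
with its exact constant (Theorem \ref{thm:exact}).

The closest financial results concern unrestricted portfolios. Wachter
\cite{Wachter} explains the role of the bond maturing at the horizon. Munk and
S{\o}rensen \cite{MS} show that a consumer in a Gaussian model hedges with a
coupon bond matched to her consumption, and our unrestricted benchmark is a jump
version of theirs. Ekeland and Taflin \cite{ET} optimize over a continuum of
maturities in diffusion models. Bj\"ork, Kabanov and Runggaldier \cite{BKR}
study exact and approximate completeness under jumps. Extremal representations
of moments have been used for static immunization by Courtois and Denuit
\cite{CD}. To our knowledge, the optimal choice of a limited number of
maturities has not been determined for an investor of this kind.

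At each instant our problem is one of approximating a Laplace transform by $n$
exponentials. For the uniform norm on a half-line, Kammler \cite{Kammler} proves
that the best approximation has positive weights, and Koyama \cite{Koyama}
obtains geometric upper bounds by Gaussian quadrature. For the related problem of
approximating a Gaussian mixture, Ma, Wu and Yang \cite{MWY} find the necessary
number of components up to a constant factor. We need the error itself up to a
factor $1+o(1)$, with signed weights allowed, and we must carry this estimate
through a control problem that is not convex in the maturities.

Section 2 sets up the market and the restricted problem. Section 3 reduces the
welfare loss to a quadrature error and proves the three theorems. Section 4
concludes.

\section{Model formulation}

Fix a retirement date $T>0$ and a filtered probability space
$(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfying the usual
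conditions. It carries a nonzero L\'evy martingale
\[
L_t=\sqrt v\,W_t+\int_0^t\!\!\int z\,\tilde N(du,dz),\qquad v\geq0 .
\]
The L\'evy measure $\nu$, which may be infinite, is supported in a compact
nondegenerate interval $K$ containing $0$. We put
\[
\Pi(dz):=v\,\delta_0(dz)+z^2\nu(dz),\qquad
\psi(s):=\frac{vs^2}{2}+\int(e^{sz}-1-sz)\,\nu(dz).
\]
The number $d$ of points in the support of $\Pi$ is the \emph{number of sources
of risk}: one for each jump size, and one for $W$ if $v>0$. For a bounded
deterministic function $\beta$, let
$\mathcal Z_t(\beta):=\exp\{\int_0^t\beta\,dL-\int_0^t\psi(\beta)\,du\}$. This
is a martingale.

Let $\sigma$ be a continuous positive function on $[0,\infty)$, let
$\Sigma(y):=\int_0^y\sigma$, and let $\theta\in\mathbb R$ be the market price of
risk. Starting from a continuous deterministic curve, the real forward rates
follow
\[
df(t,u)=\sigma(u-t)\bigl[\psi'(\Sigma(u-t)-\theta)\,dt-dL_t\bigr].
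\]
This is a model of Eberlein--Raible type \cite{ER} and a special case of the
real term structure in \cite{GK}. Write $r_t=f(t,t)$,
$P(t,u)=\exp\{-\int_t^uf(t,y)\,dy\}$ and
$H_t=e^{-\int_0^tr}\mathcal Z_t(-\theta)$. Integration gives
\begin{equation}\label{bond}
H_tP(t,u)=P(0,u)\,\mathcal Z_t\bigl(\Sigma(u-\cdot)-\theta\bigr).
\end{equation}
The indexed bond with maturity $u$ costs $P(t,u)$ times the consumer price
index. We measure all amounts in units of that index, so its dynamics play no
further part. The share considered in \cite{GK} is left out.

We call $s=\Sigma(u-t)$ the \emph{duration} of the bond. A jump $z$ of $L$
multiplies its price by $e^{sz}$. All durations in $[0,S]$ are traded, where
$\Sigma(T)\leq S<\infty$. Duration $0$ is the indexed money account, and it
counts as one maturity. A portfolio of $n$ bonds is a signed measure
\[
\pi=\sum_{i=1}^n\pi_i\delta_{s_i},\qquad s_i\in[0,S],\quad\sum_i\pi_i=1,
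\]
where $\pi_i$ is the fraction of wealth invested at duration $s_i$. We write
$g(z):=\int e^{sz}\pi(ds)$.

The discount rate $\varrho$, the force of mortality $\lambda>0$ and the
premium-insurance ratio $\eta>0$ are continuous and deterministic. A premium
rate $p$ produces the legacy $\ell=X+p/\eta$, where $X$ is wealth. With
consumption rate $c$,
\begin{align}\label{wealth}
dX_t={}&X_{t-}\Bigl\{\Bigl[r_t+v\theta g_t'(0)
+\int(g_t-1)(1-e^{-\theta z})\,d\nu\Bigr]dt\\
&\qquad+\sqrt v\,g_t'(0)\,dW_t+\int(g_t(z)-1)\,\tilde N(dt,dz)\Bigr\}
-(c_t+p_t)\,dt,\qquad X_0=x>0.\notag
\end{align}
A strategy belongs to $\mathcal A_n$ if the weights, the durations and the
positive ratios $c/X_-$ and $\ell/X_-$ are predictable, $g_t>0$ holds
$\nu$-a.e., and
\[
\int_0^T\Bigl[vg_t'(0)^2+\int(g_t-1)^2d\nu+\frac{c_t+\ell_t}{X_{t-}}\Bigr]dt
<\infty\quad\text{a.s.}
\]
Then $X$ and $X_-$ are positive.

Let $U(x)=x^\kappa/\kappa$ with $\kappa\in(-\infty,1)\setminus\{0\}$, and let
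$D_t=e^{-\int_0^t(\varrho+\lambda)}$. As in \cite{PY,GK}, averaging over the
time of death leads to the objective
\[
\mathcal J:=\E\Bigl[\int_0^TD_t\bigl(U(c_t)+\lambda(t)U(\ell_t)\bigr)dt
+D_TU(X_T)\Bigr],\qquad V_n(x):=\sup_{\mathcal A_n}\mathcal J .
\]

Finally, put $R:=1-\kappa$, $q:=1-1/R\neq0$, and
\[
s^*(y):=\frac{\theta}{R}+q\,\Sigma(y),\qquad J_t:=s^*([0,T-t]).
\]
The interval $J_t$ has length $|J_t|=|q|\Sigma(T-t)$. \emph{We assume throughout
that $J_0\subset[0,S]$.} For $\kappa<0$ this holds whenever
$0\leq\theta\leq S$. The letter $C$ denotes positive constants that may change
from line to line. They may depend on the data of the model, but not on $n$, the
time, the state or the strategy.

\section{The quadrature approach to the choice of maturities}

We first describe the unrestricted plan, using the martingale method
\cite{CH}. Let $\hat H_t=H_te^{-\int_0^t\eta}$ and define
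\[
w:=1+\eta\Bigl(\frac\lambda\eta\Bigr)^{1/R},\qquad
m(du):=w(u)\,du+\delta_T(du),\qquad G:=\int_{[0,T]}a\,dm,
\]
where
\[
a(u):=D_u^{1/R}P(0,u)^q\exp\int_0^u\bigl[\psi(q(\Sigma(y)-\theta))
-q\psi(\Sigma(y)-\theta)-q\eta(y)\bigr]dy .
\]
The benchmark consumption and legacy are $c^*=(x/G)(\hat H/D)^{-1/R}$ and
$\ell^*=(\lambda/\eta)^{1/R}c^*$. Since $q(\Sigma-\theta)=s^*-\theta$, formula
\eqref{bond} at maturity gives
\[
M_t^u:=\frac1x\,\E[\hat H_uc_u^*\mid\mathcal F_t]
=\frac{a(u)}{G}\,\mathcal Z_t\bigl(s^*(u-\cdot)-\theta\bigr),\qquad t\leq u .
\]
Set $\Gamma_t:=\int_{[t,T]}M_t^u\,m(du)$ and $X_t^*:=x\Gamma_t/\hat H_t$. Then
$X_0^*=x$ and $X_T^*=c_T^*$.

The \emph{target ladder} $\mu_t$ is the image of the probability measure
$M_{t-}^u\,m(du)/\Gamma_{t-}$ on $[t,T]$ under $u\mapsto s^*(u-t)$. It finances
spending at date $u$ with the bond of duration $s^*(u-t)$, which in general does
not mature at $u$. We write $F_t(z):=\int e^{sz}\mu_t(ds)$.

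The measure $\mu_t$ lives on $J_t$. It has an atom at the endpoint $s^*(T-t)$,
and its density at $s^*(y)$ is
$M_{t-}^{t+y}w(t+y)/(\Gamma_{t-}|q|\sigma(y))$. Integration by parts shows that
\begin{equation}\label{pathwise}
\bigl|\log\mathcal Z_t(s^*(u-\cdot)-\theta)\bigr|
\leq C\Bigl(t+\sup_{y\leq t}|L_y|\Bigr),\qquad t\leq u\leq T .
\end{equation}
Hence there is an a.s.\ finite random variable $\xi\geq1$ such that
\begin{equation}\label{xi}
\Gamma_t\geq\xi^{-1}\quad\text{and}\quad\mu_t(ds)\geq\xi^{-1}ds\ \text{ on }J_t,
\qquad 0\leq t<T .
\end{equation}

We shall see that $V_n(x)$ increases to $V^*(x):=x^\kappa G^R/\kappa$. The
\emph{welfare loss} $\Delta_n$ is the fraction of initial wealth defined by
\[
V_n(x)=V^*\bigl((1-\Delta_n)x\bigr).
\]

To estimate it, we use the martingale optimality principle of \cite{HIM,GK} and
keep track of the size of the drift. Given a strategy, put $\rho=X/X^*$,
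$\Phi=\Gamma\rho^\kappa$ and
\[
\cU_t:=\frac1x\int_0^t\hat H\Bigl[c^*U\Bigl(\frac c{c^*}\Bigr)
+\eta\ell^*U\Bigl(\frac\ell{\ell^*}\Bigr)\Bigr]du,\qquad
\cR_t:=\cU_t+\frac{\Phi_t}\kappa .
\]
Then $\mathcal J=x^\kappa G^R\,\E\cR_T$. We call $\cD:=1/\kappa-\E\cR_T$ the
\emph{regret} of the strategy. The function
\[
B(b):=b-1-\frac{b^\kappa-1}{\kappa},\qquad b>0,
\]
is strictly convex, with $B(1)=B'(1)=0$ and $B''(1)=R$. The \emph{local loss} of
a portfolio $\pi$ is
\begin{equation}\label{local}
\cL_t(\pi):=\frac{Rv}2\bigl(g'(0)-F_t'(0)\bigr)^2
+\int F_t(z)\,B\Bigl(\frac{g(z)}{F_t(z)}\Bigr)e^{-\theta z}\,\nu(dz).
\end{equation}
Along a strategy we write $\cL_t$ for $\cL_t(\pi_t)$.

\begin{lemma}\label{lem:verify}
If $\cD<\infty$, then for every $t\leq T$ the variable $\cR_t$ is integrable and
\begin{equation}\label{verify}
\E\int_t^T\Phi_u\cL_u\,du\leq\E\cR_t-\E\cR_T,\qquad
\E[\Gamma_tB(\rho_t)]\leq\cD .
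\end{equation}
Suppose that $\cR_t$ is integrable and that after time $t$ the strategy is
long-only, with $c/X=c^*/X^*$ and $\ell/X=\ell^*/X^*$ a.e. Then the first
inequality is an equality, and $\E\Phi_u\leq C\,\E\Phi_t$ for $u\geq t$.
\end{lemma}

\begin{proof}
Let $\Xi=\hat HX/x=\Gamma\rho$ and $d\Lambda=x^{-1}\hat H(c+\eta\ell)\,dt$ with
$\Lambda_0=0$. Define $\Lambda^*$ likewise from $c^*$ and $\ell^*$. The product
rule and the stochastic Fubini theorem give, respectively,
\begin{align*}
d\Xi+d\Lambda&=\Xi_-\Bigl[\sqrt v\,(g'(0)-\theta)\,dW
+\int(ge^{-\theta z}-1)\,\tilde N(dt,dz)\Bigr],\\
d\Gamma+d\Lambda^*&=\Gamma_-\Bigl[\sqrt v\,(F'(0)-\theta)\,dW
+\int(Fe^{-\theta z}-1)\,\tilde N(dt,dz)\Bigr].
\end{align*}
Thus $\Xi+\Lambda$ is a supermartingale. By construction $\Gamma+\Lambda^*$ is a
martingale. The tangent to $U$ at any $b>0$ yields
\begin{equation}\label{tangent}
d\cU\leq\frac R\kappa\,b^\kappa\,d\Lambda^*+b^{\kappa-1}d\Lambda,\qquad
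\frac{\Phi_T}\kappa\leq\frac R\kappa\,b^\kappa\,\Gamma_T+b^{\kappa-1}\Xi_T .
\end{equation}
Taking $b=\rho_\tau$ after a stopping time $\tau$, we obtain
$\E[\cR_T\mid\mathcal F_\tau]\leq\cR_\tau$. Taking $b=1$ on $[0,t]$, we obtain
$\E\,\cU_t\leq\frac R\kappa(1-\E\Gamma_t)+1-\E\,\Xi_t$. Therefore
\[
\cD\geq\frac1\kappa-\E\cR_t\geq
\E\Bigl[\frac R\kappa\Gamma_t+\Xi_t-\frac{\Phi_t}\kappa\Bigr]
=\E[\Gamma_tB(\rho_t)].
\]

If $\kappa<0$, then $\E[\cR_T\mid\mathcal F_\tau]\leq\cR_\tau\leq0$, so $\cR$ is
of class (D). If $\kappa>0$, then $\cR\geq0$ and $\Phi\leq\kappa\Xi+R\Gamma$. In
both cases $\cR$ is an integrable special semimartingale. By It\^o's formula for
$\Phi=\Xi^\kappa\Gamma^R$, its drift is
\[
\Bigl(d\cU-\frac R\kappa\,\rho^\kappa d\Lambda^*-\rho^{\kappa-1}d\Lambda\Bigr)
-\Phi\cL\,dt .
\]
The bracket is nonpositive by \eqref{tangent}. The first inequality in
\eqref{verify} follows from the Doob--Meyer decomposition if $\kappa<0$. If
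$\kappa>0$, it follows because $\cR$ minus its drift is a nonnegative local
martingale.

Under the last hypothesis the bracket vanishes after $t$. As jumps and durations
are bounded, $\cL\leq C$, and
\[
d\Phi=\Phi_-\bigl(-\Gamma^{-1}d\Lambda^*-\kappa\cL\,du+dN'\bigr)
\]
for a martingale $N'$ with $d\langle N'\rangle\leq C\,du$. Hence
$\E[\Phi_u^2\mid\mathcal F_t]\leq C\Phi_t^2$. So the local martingale part of
$\cR$ is a true martingale after $t$, which proves both remaining claims.
\end{proof}

We record two consequences. Let $\cD_n$ be the infimum of the regret over
$\mathcal A_n$. Then $0\leq\cD_n\leq\cD_1<\infty$ and
$(1-\Delta_n)^\kappa=1-\kappa\cD_n$, with $\Delta_1<1$. Hence
\begin{equation}\label{regret}
\cD_n/C\leq\Delta_n\leq C\cD_n,\qquad\Delta_n=\cD_n+O(\cD_n^2).
\end{equation}
Also, $|b^\kappa-1|\leq\epsilon+C_\epsilon B(b)$ for every $\epsilon>0$, and
$\E\Gamma_t\leq1$. So, along any sequence of strategies,
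\begin{equation}\label{close}
\cD\to0\quad\Longrightarrow\quad\sup_{t\leq T}\E|\Phi_t-\Gamma_t|\to0 .
\end{equation}

Next we construct our candidate portfolios. Let $\cP_k(J)$ be the set of monic
polynomials of degree $k$ with all zeros in the interval $J$. The mean of the
zeros of a polynomial $Q$ is denoted by $\bar Q$. For $Q\in\cP_{k-1}(K)$ let
\[
\cX_Q:=\{\phi:\ \partial\,Q(\partial)\phi=0\},\qquad\partial=d/ds .
\]
This space has dimension $k$ and contains the constants. By Rolle's theorem, its
nonzero elements have at most $k-1$ real zeros, counted with multiplicity.

Take $k=2n$ and $t<T$. Since $\mu_t$ has infinite support, the Markov--Krein
theorem \cite[Chapter II]{KS} gives a unique positive measure $\pi_t^Q$ with $n$
atoms, all interior to $J_t$, such that
\begin{equation}\label{gauss}
\int\phi\,d\pi_t^Q=\int\phi\,d\mu_t\qquad\text{for all }\phi\in\cX_Q .
\end{equation}
By uniqueness and compactness, it depends continuously on the $2n$ moments in
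\eqref{gauss}, so it is predictable. The \emph{Gauss strategy} for $Q$ holds
$\pi_t^Q$ and uses the benchmark ratios of consumption and legacy to wealth. It
belongs to $\mathcal A_n$.

\subsection{The number of bonds}

For a finite measure $m'$ with compact support, let $h_k(m')$ be the minimum of
$\int Q^2dm'$ over monic polynomials of degree $k$. A minimizer can be chosen
with its zeros in any interval that contains the support. We put
\[
h_k:=h_k(\Pi),\qquad
\eps_k(t):=\frac{h_{k-1}}{k!^2}\Bigl(\frac{|J_t|}4\Bigr)^{2k}.
\]

\begin{theorem}\label{thm:order}
Under the assumptions of Section 2, there is a constant $C$ such that, for all
$n\geq1$,
\[
\frac{\eps_{2n}(0)}{Cn}\leq\Delta_n\leq\frac{C\eps_{2n}(0)}{n},
\qquad\text{where}\quad
\eps_{2n}(0)=\frac{h_{2n-1}}{(2n)!^2}\Bigl(\frac{|q|\Sigma(T)}4\Bigr)^{4n}.
\]
The upper bound is achieved by a Gauss strategy, which is long-only. The lower
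bound remains valid if any fixed number of further short positions is allowed.
\end{theorem}

Since $h_{2n-1}=0$ exactly when $d\leq2n-1$, we obtain the following.

\begin{corollary}\label{cor:half}
We have $V_n=V^*$ if and only if $2n-1\geq d$. In that case the Gauss strategy
is optimal for every $Q\in\cP_{2n-1}(K)$ that vanishes on the support of $\Pi$.
\end{corollary}

The proof needs a formula for the remainder of exponential interpolation. Put
$\chi_z(s):=(e^{sz}-1)/z$, with $\chi_0(s):=s$.

\begin{lemma}\label{lem:remainder}
Let $k\geq2$, $A\in\cP_k([0,S])$, $Q\in\cP_{k-1}(K)$ and $z\in K$. Let
$\varphi_z$ be the unique element of $\chi_z+\cX_Q$ that vanishes at the zeros
of $A$, with their multiplicities. Then, for $s\in[0,S]$,
\[
\varphi_z(s)=\frac{A(s)Q(z)}{k!}\,
\exp\bigl\{s\bar Q+z\bar A-\bar A\bar Q+O(k^{-1/2})\bigr\}.
\]
The error term is real, and its constant depends only on $S$ and $K$.
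\end{lemma}

\begin{proof}
Let $s_1,\dots,s_k$ be the zeros of $A$, and let $z_1,\dots,z_k$ consist of $0$
and the zeros of $Q$. Put $s_0=s$ and $z_0=z$. By continuity we may assume that
the $s_i$ are distinct and that the $z_j$ are distinct. Then
\[
z\varphi_z(s)=\frac{\det[e^{s_iz_j}]_{0\leq i,j\leq k}}
{\det[e^{s_iz_j}]_{1\leq i,j\leq k}} .
\]
As in \cite{GR}, we express these determinants by the
Harish-Chandra--Itzykson--Zuber formula \cite{IZ}. For
$\mathsf S=\operatorname{diag}(s_1,\dots,s_k)$,
$\mathsf Z=\operatorname{diag}(z_1,\dots,z_k)$ and a Haar unitary matrix
$\mathsf V$, it states that
\[
\E\,e^{Y}=\Bigl(\prod_{j=1}^{k-1}j!\Bigr)
\frac{\det[e^{s_iz_j}]_{1\leq i,j\leq k}}{\prod_{1\leq i<j\leq k}(s_j-s_i)(z_j-z_i)},
\qquad Y:=\tr(\mathsf S\mathsf V\mathsf Z\mathsf V^*).
\]
Let $Y'$ be the corresponding variable in dimension $k+1$, formed from
$\mathsf S'=s\oplus\mathsf S$ and $z\oplus\mathsf Z$. Then
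\begin{equation}\label{ratio}
\varphi_z(s)=\frac{A(s)Q(z)}{k!}\,\frac{\E\,e^{Y'}}{\E\,e^{Y}} .
\end{equation}

We couple $Y$ and $Y'$ by the usual recursive construction of Haar measure (see,
e.g., \cite{BHNY}). Let $\mathsf u$ be uniform on the unit sphere of
$\mathbb C^{k+1}$ and independent of $\mathsf V$. Let $\mathsf e_0$ be the first
basis vector, and set
\[
\mathsf O:=\mathrm{Id}-\frac{(\mathsf e_0-\mathsf u)(\mathsf e_0-\mathsf u)^*}
{1-\mathsf u^*\mathsf e_0}.
\]
This matrix is unitary and maps $\mathsf e_0$ to $\mathsf u$. Hence
$\mathsf O(1\oplus\mathsf V)$ is Haar distributed, and we may take $Y'=Y+\zeta$
with
\[
\zeta=sz+\tr\bigl[(\mathsf O^*\mathsf S'\mathsf O-\mathsf S')
(z\oplus\mathsf V\mathsf Z\mathsf V^*)\bigr].
\]
The first factor in the trace has rank at most two and norm at most $2S$. So
$|\zeta|\leq C$, and $\zeta$ is $C$-Lipschitz in $\mathsf V$ for the
Hilbert--Schmidt norm. On the set $\{|\mathsf u^*\mathsf e_0|\leq1/2\}$, the map
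$\mathsf u\mapsto\mathsf O$ is $C$-Lipschitz in trace norm, so there $\zeta$ is
also $C$-Lipschitz in $\mathsf u$. The complement of this set has probability
$(3/4)^k$.

A $1$-Lipschitz function $\phi$ on the sphere or on $U(k)$ satisfies
$\E\,e^{b(\phi-\E\phi)}\leq e^{Cb^2/k}$ for all real $b$
\cite[Chapter 5]{Meckes}. By conditioning, the same holds on their product.
Applying this to a bounded Lipschitz extension of $\zeta$ from the above set, we
get $\operatorname{Var}\zeta\leq C/k$. Applying it to $Y$, which is
$C\sqrt k$-Lipschitz, we see that $e^Y/\E\,e^Y$ is bounded in $L^2$. The
Cauchy--Schwarz inequality now gives
\[
\Bigl|\frac{\E\,e^{Y+\zeta}}{\E\,e^Y}-e^{\E\zeta}\Bigr|\leq\frac C{\sqrt k},
\]
and both terms on the left lie in $[1/C,C]$. Finally,
\[
\E\zeta=\frac{(s+\tr\mathsf S)(z+\tr\mathsf Z)}{k+1}
-\frac{\tr\mathsf S\,\tr\mathsf Z}{k}
=s\bar Q+z\bar A-\bar A\bar Q+O(1/k).
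\]
Substitution in \eqref{ratio} proves the lemma.
\end{proof}

For $A\in\cP_k([0,S])$ and $Q\in\cP_{k-1}(K)$, define
\[
\cN_t(A,Q):=\frac{R}{2\,k!^2}
\Bigl(\int|A(s)|\,e^{(s-\bar A)\bar Q}\mu_t(ds)\Bigr)^2
\int Q(z)^2\,\frac{e^{(2\bar A-\theta)z}}{F_t(z)}\,\Pi(dz).
\]
This one expression bounds the local loss from both sides.

\begin{proposition}\label{prop:local}
Let $t<T$.
\begin{enumerate}
\item[(i)] For all $Q\in\cP_{2n-1}(K)$ and $\omega\in\cP_n([0,S])$,
\[
\cL_t(\pi_t^Q)\leq e^{C/\sqrt n}\,\cN_t(\omega^2,Q).
\]
\item[(ii)] Let $\pi$ be a portfolio with any finite number of atoms, and let
$A\in\cP_k([0,S])$ with $k\geq2$. Suppose that, for one choice of sign,
$\pm A\geq0$ on $J_t$ and $\pm A(s)\pi(\{s\})\leq0$ for all $s$. Then there is
$Q\in\cP_{k-1}(K)$ such that
\[
\cL_t(\pi)\geq e^{-C/\sqrt k}\,\cN_t(A,Q).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We drop the index $t$ and put
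\[
E(z):=\int\chi_z\,d(\mu-\pi)=\frac{F(z)-g(z)}z,\qquad
\Psi_{A,Q}(z):=\frac{|Q(z)|e^{z\bar A}}{k!}\int|A|\,e^{(s-\bar A)\bar Q}d\mu .
\]
Note that $E(0)=F'(0)-g'(0)$. We first compare $|E|$ with $\Psi$ at every point
of $K$.

In case (i), $k=2n$, and \eqref{gauss} gives
$E(z)=\int\varphi_z\,d(\mu-\pi)$ for every choice of $A$ in Lemma
\ref{lem:remainder}. If $A$ has double zeros at the atoms of $\pi$, this shows
that $E(z)$ has the sign of $Q(z)$. If $A=\omega^2$, then $\varphi_z$ also has
the sign of $Q(z)$. Since $\pi\geq0$, we conclude that
\begin{equation}\label{pointupper}
|E(z)|\leq\int|\varphi_z|\,d\mu\leq e^{C/\sqrt n}\,\Psi_{\omega^2,Q}(z).
\end{equation}

In case (ii), fix $\epsilon>0$ and let $f(z):=|E(z)|e^{-z\bar A}+\epsilon$. Let
$Q$ minimize $\max_K|Q|/f$ among monic polynomials of degree $k-1$, and call the
minimum $1/b$. By Chebyshev's alternation theorem, $bQ/f$ takes the values
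$\pm1$ alternately at some points $y_1<\dots<y_k$ of $K$. The zeros of $Q$
interlace these points, so $Q\in\cP_{k-1}(K)$. Put
$Q_j(z):=\prod_{i\neq j}(z-y_i)$. Interlacing also gives
$\bar Q_j=\bar Q+O(1/k)$. Comparing leading coefficients in Lagrange's formula,
we get $\sum_jQ(y_j)/Q_j(y_j)=1$. All terms have the same sign, so
\begin{equation}\label{alternation}
b=\sum_j\frac{f(y_j)}{|Q_j(y_j)|}.
\end{equation}

The functions $1,\chi_{y_1},\dots,\chi_{y_k}$ form a basis of the space
$\cX_{(z-y_1)\cdots(z-y_k)}$. Up to a scalar, this space has exactly one nonzero
element $\phi=b_0+\sum_jb_j\chi_{y_j}$ that vanishes at the zeros of $A$. Let
$\phi_j$ be the remainder in Lemma \ref{lem:remainder} for $A$, $Q_j$ and
$z=y_j$. By uniqueness, $\phi=b_j\phi_j$ for each $j$. By the lemma, we may
normalize $\phi$ to have the sign of $\pm A$ on $[0,S]$. The hypothesis then
gives
\[
0<\int\phi\,d\mu\leq\int\phi\,d(\mu-\pi)=\sum_jb_jE(y_j).
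\]
We divide by $\int\phi\,d\mu=b_j\int\phi_j\,d\mu$ and use the lemma and
\eqref{alternation}:
\[
1\leq\sum_j\frac{|E(y_j)|}{|\int\phi_j\,d\mu|}
\leq\frac{e^{C/\sqrt k}\,k!\,b}{\int|A|\,e^{(s-\bar A)\bar Q}d\mu}.
\]
Now $f\geq b|Q|$ on $K$. Letting $\epsilon\to0$ and using the compactness of
$\cP_{k-1}(K)$, we find $Q$ such that
\begin{equation}\label{pointlower}
|E(z)|\geq e^{-C/\sqrt k}\,\Psi_{A,Q}(z)\qquad\text{for all }z\in K .
\end{equation}

It remains to insert these bounds in \eqref{local}. For $y\geq0$ in a bounded
set, the properties of $B$ give
\begin{align*}
B(b)&\geq\tfrac R2y^2e^{-Cy}\quad\text{if }|b-1|\geq y,\\
B(b)&\leq\tfrac R2y^2e^{Cy}\quad\ \ \text{if }|b-1|\leq y
\text{ and }|\log b|\leq S|K| .
\end{align*}
On $K$ we have $1/C\leq F\leq C$ and $|g/F-1|=|zE|/F$. In case (i) we also have
$|\log(g/F)|\leq S|K|$. Moreover
$\Psi_{A,Q}\leq C|K|^{k-1}S^k/k!\leq C/\sqrt k$. Since
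$\cN(A,Q)=\frac R2\int\Psi_{A,Q}^2F^{-1}e^{-\theta z}d\Pi$, both claims follow
from \eqref{pointupper} and \eqref{pointlower}.
\end{proof}

We also use three classical facts about polynomials on an interval $J$ (see,
e.g., \cite{DL}). The first is due to Chebyshev and the second to Korkin and
Zolotarev. The third follows by expansion in Legendre polynomials. The minima are
over monic polynomials.
\begin{gather}
\min_{\deg\omega=n}\max_J|\omega|=2\Bigl(\frac{|J|}4\Bigr)^n,\qquad
\min_{\deg A=k}\int_J|A|\,ds=|J|\Bigl(\frac{|J|}4\Bigr)^k,\label{cheb}\\
\max_J\omega^2\leq\frac{(n+1)^2}{|J|}\int_J\omega^2ds
\qquad\text{if }\deg\omega\leq n.\label{nik}
\end{gather}
In the situation of Proposition \ref{prop:local}(ii), \eqref{xi} and
\eqref{cheb} give
\begin{equation}\label{lower}
\cL_t(\pi)\geq\frac1{C\xi^2k!^2}\Bigl(\int_{J_t}|A|\,ds\Bigr)^2\int Q^2d\Pi
\geq\frac{|J_t|^2}{C\xi^2}\,\eps_k(t).
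\end{equation}
Taking the Chebyshev polynomial of $J_t$ for $\omega$ in part (i) gives
\begin{equation}\label{upper}
\cL_t(\pi_t^Q)\leq\frac{C}{(2n)!^2}\Bigl(\frac{|J_t|}4\Bigr)^{4n}\int Q^2d\Pi .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:order}]
We have $\eps_{2n}(t)=\eps_{2n}(0)(|J_t|/|J_0|)^{4n}$, and Laplace's method gives
\begin{equation}\label{laplace}
\int_0^T\Bigl(\frac{|J_t|}{|J_0|}\Bigr)^{j}dt\sim\frac{\Sigma(T)}{j\,\sigma(T)}
\qquad(j\to\infty).
\end{equation}
Let $Q\in\cP_{2n-1}(K)$ attain $h_{2n-1}$. By Lemma \ref{lem:verify} and
\eqref{upper}, its Gauss strategy has regret at most
$C\int_0^T\eps_{2n}(t)\,dt\leq C\eps_{2n}(0)/n$.

Conversely, take a strategy of finite regret that never has more than $n$ long
positions. At each time choose $\omega\in\cP_n([0,S])$ vanishing at their
durations. Then $A=\omega^2$ satisfies the hypothesis of Proposition
\ref{prop:local}(ii). So $\cL_t\geq b(t)/(C\xi^2)$, where
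$b(t):=|J_t|^2\eps_{2n}(t)$ is bounded uniformly in $n$. Since
$\inf_{\rho>0}(\rho^\kappa+B(\rho))>0$, we have
$\Gamma\leq C(\Phi+\Gamma B(\rho))$. Using \eqref{xi} and both inequalities in
\eqref{verify}, we obtain
\begin{equation}\label{transfer}
\E[\xi^{-3}]\int_0^Tb(t)\,dt\leq\E\int_0^T\frac{\Gamma_tb(t)}{\xi^2}\,dt
\leq C\,\E\int_0^T\bigl(\Phi_t\cL_t+\Gamma_tB(\rho_t)\bigr)dt\leq C\cD .
\end{equation}
By \eqref{laplace}, $\cD\geq\eps_{2n}(0)/(Cn)$. The theorem now follows from
\eqref{regret}.
\end{proof}

\begin{remark}
The money account and the retirement bond of \cite{GK} have durations $0$ and
$\Sigma(T-t)$. Let $\kappa<0$ and $0\leq\theta<\Sigma(T)$. For small $t$ the
interval $J_t$ lies between these two durations, so \eqref{lower} applies with
$A(s)=s(s-\Sigma(T-t))$. By the argument in \eqref{transfer}, this pair has a
positive welfare loss whenever $d\geq2$. In contrast, two well-chosen bonds lose
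nothing when $d\leq3$, for instance with a Brownian motion and two jump sizes.
\end{remark}

\subsection{The optimal maturities}

The Gauss strategies are optimal up to a constant factor in the loss. We now
describe the strategies that actually approach the supremum $V_n$. The
\emph{arcsine law} on $J=[a_1,a_2]$ is the probability measure $\alpha_J$ with
density proportional to $((s-a_1)(a_2-s))^{-1/2}$.

\begin{theorem}\label{thm:arcsine}
In addition to the assumptions of Section 2, let $d=\infty$. For each $n$ choose
a strategy in $\mathcal A_n$ with $\mathcal J\geq V_n(x)-\Delta_n^2$. Outside a
subset of $[0,T]\times\Omega$ whose $dt\otimes\mathbb P$ measure tends to zero
as $n\to\infty$, the following statements hold.
\begin{enumerate}
\item[(i)] The portfolio consists of exactly $n$ distinct bonds, all held long.
\item[(ii)] Their durations $s_1,\dots,s_n$ are interior to $J_t$. In
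particular, the money account is not used.
\item[(iii)] For an absolute constant $C_0$ and every interval $J\subset J_t$,
\[
\Bigl|\frac{\#\{i:s_i\in J\}}n-\alpha_{J_t}(J)\Bigr|
\leq C_0\sqrt{\frac{\log n}n}.
\]
\end{enumerate}
\end{theorem}

Such strategies exist because $\Delta_n>0$, and any exact optimizer is one of
them. The proof uses the following theorem of Erd\H{o}s and Tur\'an \cite{ETu}.
If $\omega\in\cP_n(J)$ and $\max_J|\omega|\leq M(|J|/4)^n$, then the proportion
of the zeros of $\omega$ in any subinterval differs from its $\alpha_J$-measure
by at most an absolute constant times $\sqrt{(\log M)/n}$.

\begin{proof}[Proof of Theorem \ref{thm:arcsine}]
It suffices to work on $[0,T']$ for a fixed $T'<T$ and with $n$ large. In this
proof $C$ may depend on $T'$. The regrets tend to zero, so \eqref{close} applies
and $\E\Phi_t\leq C$. Since $\eps_{2n}(0)\leq C^n/(2n)!^2$, Theorem
\ref{thm:order} gives $\Delta_n^2\leq C\eps_{2n}(t)$ for $t\leq T'$.

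Fix $t\leq T'$. Follow the given strategy up to $t$, and then switch to the
Gauss strategy used in the proof of Theorem \ref{thm:order}. The result belongs
to $\mathcal A_n$, so its process $\cR'$ satisfies
$\E\cR_T'\leq\E\cR_T+C\Delta_n^2$. We apply Lemma \ref{lem:verify} to both
strategies. By \eqref{upper}, and because $\eps_{2n}$ is decreasing,
\[
\E\int_t^T\Phi_u\cL_u\,du\leq\E\cR_t-\E\cR_T'+C\Delta_n^2\leq C\eps_{2n}(t).
\]
For $t\leq u\leq t+1/n$ we have $\eps_{2n}(u)\geq\eps_{2n}(t)/C$. Summing over
the points $t=i/n\leq T'$, we get
\[
\E\int_0^{T'}\frac{\Phi_u\cL_u}{\eps_{2n}(u)}\,du\leq Cn .
\]
By Markov's inequality, $\Phi\cL\leq n^{5/4}\eps_{2n}$ outside a set of
vanishing measure. By \eqref{xi} and \eqref{close}, the same is true of the
inequalities $\Phi\geq n^{-1/4}$ and $\xi\leq n^{1/8}$. Off these three sets,
\begin{equation}\label{good}
\xi^2\cL_t\leq n^{7/4}\eps_{2n}(t).
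\end{equation}
We show that \eqref{good} implies (i)--(iii) for large $n$.

Multiplying a polynomial by $z$ shows that $h_k\leq|K|^2h_{k-1}$. Hence
$\eps_{k-1}(t)\geq k^2\eps_k(t)/C$. If (i) fails, some
$\omega\in\cP_{n-1}([0,S])$ vanishes at all the long positions. Then
\eqref{lower} with $A=\omega^2$ gives $\xi^2\cL_t\geq n^4\eps_{2n}(t)/C$, which
contradicts \eqref{good}.

So (i) holds, and we put $\omega(s)=\prod_i(s-s_i)$. If some $s_i$ is not
interior to $J_t$, then $A(s)=\omega(s)^2/(s-s_i)$ has constant sign on $J_t$
and vanishes at every atom of the portfolio. Now \eqref{lower} with $k=2n-1$
gives $\xi^2\cL_t\geq n^2\eps_{2n}(t)/C$. This again contradicts \eqref{good},
so (ii) holds.

Finally, the first inequality in \eqref{lower} with $A=\omega^2$, together with
\eqref{good}, gives $\int_{J_t}\omega^2ds\leq Cn^{7/8}(|J_t|/4)^{2n}$. By
\eqref{nik}, $\max_{J_t}|\omega|\leq n^2(|J_t|/4)^n$ for large $n$. The
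Erd\H{o}s--Tur\'an theorem yields (iii).
\end{proof}

\subsection{The exact welfare loss}

For a finite measure $m'$ on an interval $J$, with absolutely continuous part
$m'_{ac}$, put
\[
\cG_J(m'):=\exp\int\log\frac{dm'_{ac}}{d\alpha_J}\,d\alpha_J .
\]
Szeg\H{o}'s condition is $\cG_J(m')>0$. It holds for $\Pi$ on $K$ if, for
example, $\nu$ has a density bounded away from zero on $K$. Let $s_c$ and $z_c$
be the midpoints of $J_0$ and $K$, and let
\[
\tilde\Pi(dz):=\frac{e^{(2s_c-\theta)z}}{F_0(z)}\,\Pi(dz).
\]

\begin{theorem}\label{thm:exact}
In addition to the assumptions of Section 2, let $\cG_K(\Pi)>0$. Then, as
$n\to\infty$,
\[
\Delta_n\sim\frac{16R\,\Sigma(T)}{|K|^2\sigma(T)}\;
\cG_{J_0}(\mu_0)^2\,\cG_K(\tilde\Pi)\;
\frac1{n\,(2n)!^2}\Bigl(\frac{|q|\,\Sigma(T)\,|K|}{16}\Bigr)^{4n}.
\]
If $Q_n^*$ is the monic orthogonal polynomial of degree $2n-1$ for $\tilde\Pi$,
then its Gauss strategy has welfare loss $(1+o(1))\Delta_n$.
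\end{theorem}

Thus mortality, impatience and the price of insurance affect only the constant,
through the explicit measure $\mu_0$.

We use two facts about a measure $m'$ on $J$ with $\cG_J(m')>0$. The first is
Szeg\H{o}'s theorem, which allows a singular part \cite{Simon}:
\begin{equation}\label{szego}
h_k(m')\sim2\,\cG_J(m')\,(|J|/4)^{2k}.
\end{equation}
The second is that $\max_J|Q|\leq e^{o(k)}\|Q\|_{L^2(m')}$, uniformly over
polynomials of degree at most $k$. This holds because the density of $m'$ is
positive a.e.\ on $J$ \cite[Chapters 3 and 4]{ST}.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Put $C_*:=2R\,\cG_{J_0}(\mu_0)^2\cG_K(\tilde\Pi)/\cG_K(\Pi)$. We first prove a
statement about a fixed path. If $t_n\to0$ and $\pi^{(n)}$ are portfolios of $n$
bonds, then
\begin{equation}\label{static}
\liminf_n\frac{\cL_{t_n}(\pi^{(n)})}{\eps_{2n}(t_n)}\geq C_*,\qquad
\lim_n\frac{\cL_{t_n}(\pi_{t_n}^{Q_n^*})}{\eps_{2n}(t_n)}=C_* .
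\end{equation}

By \eqref{pathwise} and the formula for the density of $\mu_t$, the image of
$\mu_{t_n}$ under the increasing affine map $J_{t_n}\to J_0$ has a density with
respect to $\mu_0$ that tends uniformly to $1$. Hence $F_{t_n}\to F_0$ uniformly
on $K$. Let $\tilde\mu_n(ds):=e^{(s-s_c)z_c}\mu_{t_n}(ds)$. Since
$\alpha_{J_0}$ has mean $s_c$, rescaling and \eqref{szego} give
\begin{equation}\label{minima}
h_n(\tilde\mu_n)\sim2\,\cG_{J_0}(\mu_0)\Bigl(\frac{|J_{t_n}|}4\Bigr)^{2n},
\qquad
h_{2n-1}(\tilde\Pi)\sim\frac{\cG_K(\tilde\Pi)}{\cG_K(\Pi)}\,h_{2n-1}.
\end{equation}

Suppose that $\omega_n\in\cP_n([0,S])$ and $Q_n\in\cP_{2n-1}(K)$ satisfy
\begin{equation}\label{extremal}
\int_{J_{t_n}}\omega_n^2\,ds=O\bigl((|J_{t_n}|/4)^{2n}\bigr),\qquad
\int Q_n^2\,d\Pi=O(h_{2n-1}).
\end{equation}
The two facts above and the Erd\H{o}s--Tur\'an theorem show that
$\bar Q_n\to z_c$. Move any zeros of $\omega_n$ outside $J_{t_n}$ to the nearest
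endpoint. This does not increase $|\omega_n|$ on $J_{t_n}$. By \eqref{nik} and
the Erd\H{o}s--Tur\'an theorem, the modified zeros are asymptotically arcsine
distributed. So only $o(n)$ zeros were moved, and $\bar\omega_n\to s_c$.
Therefore
\begin{equation}\label{factor}
\cN_{t_n}(\omega_n^2,Q_n)\sim\frac R{2\,(2n)!^2}
\Bigl(\int\omega_n^2\,d\tilde\mu_n\Bigr)^2\int Q_n^2\,d\tilde\Pi .
\end{equation}
By \eqref{minima}, the right side is at least $(C_*+o(1))\eps_{2n}(t_n)$, with
equality for the two minimizing polynomials.

These minimizers satisfy \eqref{extremal}, so Proposition \ref{prop:local}(i)
gives the upper bound in \eqref{static}. For the lower bound, pass to a
subsequence along which the ratio tends to its lower limit, which we may assume
finite. Choose $\omega_n$ vanishing at the atoms of $\pi^{(n)}$, and let $Q_n$
be given by Proposition \ref{prop:local}(ii). Then \eqref{lower} and
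\eqref{cheb} imply \eqref{extremal}, so \eqref{factor} applies. This proves
\eqref{static}.

Now take any sequence of strategies in $\mathcal A_n$ whose regrets tend to
zero, and put $Y_n(t):=\E[\Phi_t\cL_t]/\eps_{2n}(t)$. Let $t_n\to0$. Since
$\Gamma_{t_n}\to1$ in $L^1$, \eqref{close} gives $\Phi_{t_n}\to1$ in $L^1$.
Fatou's lemma and \eqref{static} yield $\liminf_nY_n(t_n)\geq C_*$. This holds
for every such sequence $(t_n)$, and the probability measures proportional to
$\eps_{2n}(t)\,dt$ converge weakly to $\delta_0$. By Lemma \ref{lem:verify}, the
regrets are therefore at least
\begin{equation}\label{final}
(C_*+o(1))\int_0^T\eps_{2n}(t)\,dt .
\end{equation}
Choosing strategies with regret at most $(1+1/n)\cD_n$, we see that $\cD_n$ has
the same lower bound.

For the Gauss strategies of $Q_n^*$, the ratio $\cL_t/\eps_{2n}(t)$ is bounded
by a constant. This follows from \eqref{upper}, since $\tilde\Pi$ and $\Pi$ are
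within constant factors of each other. So $Y_n$ is uniformly bounded, and
\eqref{static} gives $Y_n(t_n)\to C_*$ whenever $t_n\to0$. By the equality case
of Lemma \ref{lem:verify}, their regrets equal \eqref{final}. The theorem
follows from \eqref{regret}, \eqref{laplace} and \eqref{szego}.
\end{proof}

\section{Conclusion}

When the real yield curve jumps, the maturities of the wage earner's bonds are
part of her decision. In the model studied here, each bond contributes two useful
parameters, its weight and its duration. As a result, $n$ long positions
reproduce the unrestricted plan against up to $2n-1$ sources of risk, and short
sales cannot raise this number. Beyond that threshold we found the order of the
welfare loss. With infinitely many jump sizes we found the arcsine distribution
of nearly optimal durations and, under Szeg\H{o}'s condition, the exact
asymptotic loss.

The single driving process, the deterministic coefficients, the Esscher premium
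and power utility make the target ladder a positive measure. Bounded jumps make
Lemma \ref{lem:remainder} uniform. We have not treated models without these
features, nor the existence of an exact optimizer when $2n-1<d$.

\end{document}
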